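# Kernel methods and unknown anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error that a kernel method must incur when it learns a holomorphic function of infinitely many variables with ordered but unknown anisotropy is determined. For $\ell^p$-summable anisotropy, compressed sensing is known to reach the rate $m^{1/2-1/p}$ from $m$ samples, up to logarithms. It is shown that the best fixed kernel, like the best linear algorithm, loses a factor $\exp((\kappa+o(1))(\log m)^{\theta})$, where $\theta=(2-p)/(6-4p)$ and $\kappa$ is explicit. This bound is attained from independent samples by a least-squares method that does not know $p$. The loss that remains when one may choose among $M$ approximation spaces is determined up to constants in the exponent. It is polylogarithmic only if $\log M\gtrsim\log m/(\log\log m)^{(4-3p)/(2-p)}$. The linear minimax risk under noise is also obtained.

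**Index Terms:** Kernel methods, holomorphic functions, operator learning, unknown anisotropy, Kolmogorov width, model selection, linear minimax risk.

## I. Introduction

Holomorphic functions of infinitely many variables are a standard model in the theory of operator learning and of surrogates for parametric differential equations [1], [2]. They can be learnt at algebraic rates even though their input is infinite-dimensional. The influence of the variables is encoded by a sequence $b$, the ***anisotropy***. When $b\in\ell^p$ with $0<p<1$, no algorithm based on $m$ linear measurements has a worst-case error of smaller order than $m^{1/2-1/p}$ [3].

If $b$ is known, least squares in a polynomial space adapted to $b$ attains this rate up to a logarithm. In applications one usually knows only an ordering of the variables. For this case of ***unknown anisotropy***, Adcock, Dexter, and Moraga [4] proved that compressed sensing, which is nonlinear in the data, attains the rate $(m/\log^5m)^{1/2-1/p}$. They also gave a linear method and pointed out two drawbacks [4, Section 4.3]. Its proven rate is only $m^{1/2-1/t}$ for every $t>p$, and it has to be told $p$.

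These results leave undecided whether nonlinearity is needed at all. Ridge regression or Gaussian process regression with one well-designed kernel might match compressed sensing, and failing that, validation over a short list of kernels might. *We show that neither is possible, and we compute the size of the gap.*

### A. The Results

Write $s=1/p-1/2$. Section II contains three groups of results.

**(i)** The least error of a method whose output lies in an $m$-dimensional space chosen without the labels is
$$m^{-s}\exp\big((\kappa+o(1))(\log m)^{\theta}\big),\qquad \theta=\frac{2-p}{6-4p}\in\Big(\frac13,\frac12\Big).$$
One least-squares method attains it for all $p$ at once. The first drawback above is therefore unavoidable, since the loss exceeds every power of $\log m$, while the second can be removed.

**(ii)** We determine how the loss decreases when the best of $M$ spaces may be selected after seeing the target.

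**(iii)** Under observation noise, we find the minimax risk of linear estimators to the same precision as in (i). Thresholding beats it by more than any power of $\log m$.

To our knowledge, the best earlier bounds for linear methods on this class are $m^{-s}$ from below [3] and $m^{-s+\delta}$, for every $\delta>0$, from above [4]. The closest separation is due to Adcock and Gupta [5]. For periodic Sobolev classes in finite dimension, they show that universal linear algorithms lose a dimension-dependent power of $\log m$. Kernel methods and minimax rates for holomorphic operators are studied in [6], [7].

The principle that linear estimators only see the second moments of a prior goes back to [8], and related arguments are applied to kernel methods in [9]. Stretched exponential factors also arise when counting polynomial indices for one fixed anisotropy [10]. Weighted $\ell^2$ bounds on coefficients were introduced in this area in [11]. Our sharp constant comes from averaging such bounds over *random* complex neighborhoods, which places the whole class in one ellipsoid of almost minimal size.

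### B. Notation, setup, and preliminary discussion

**Inputs.** Let $\varrho_1$ be a probability measure on $[-1,1]$ with infinite support, mean $\bar y$, variance $v$, and orthonormal polynomials $\psi_n$, where $\psi_1(y)=(y-\bar y)/\sqrt v$. We assume that $\|\psi_n\|_\infty\le(1+n)^a$ for some $a$. This holds for every Jacobi measure, including the uniform one.

The input space is $U=[-1,1]^{\mathbb N}$ with the measure $\varrho=\varrho_1^{\otimes\mathbb N}$. Norms and distances are those of $L^2(\varrho)$ unless indicated. The products $\psi_\gamma(y)=\prod_j\psi_{\gamma_j}(y_j)$ over finitely supported multi-indices form an orthonormal basis, and $f_\gamma=\langle f,\psi_\gamma\rangle$. We use the usual notation $|\nu|$, $\nu!$, $b^\nu$, with $0^0=1$.

**Holomorphic functions.** For $r\ge0$ let $E(r)=\{z\in\mathbb C:|z-1|+|z+1|\le2+2r\}$. For $b\ge0$ put
$$\mathcal R(b)=\bigcup\Big\{\prod_jE(r_j):\ \sum_jr_jb_j\le1\Big\}.$$
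The class $\mathcal H(b)$ consists of the continuous $f:U\to\mathbb R$ that extend to $\mathcal R(b)$, holomorphically in each variable, with $|f|\le1$. Fix $0<p<1$ and $R>0$, and define
$$\mathcal H=\bigcup\{\mathcal H(b):\ b\text{ nonincreasing},\ \|b\|_p\le R\}.$$
For $R=1$ this is the scalar-valued class $\mathcal H(p,\mathsf M)$ of [3], [4].

**Kernel methods and libraries.** By the representer theorem, a kernel method with inputs $y^1,\dots,y^m$ returns an element of $\operatorname{span}\{\mathsf K(y^i,\cdot)\}$, whatever the loss and the regularization strength. This space is random, but its law does not depend on the target. The same holds for the range of a linear algorithm based on $m$ nonadaptive measurements. Selecting among $M$ kernels produces $M$ such spaces. The error of all these procedures is thus at least
$$d_{m,M}=\inf_{V_1,\dots,V_M}\ \sup_{f\in\mathcal H}\ \mathbb E\min_{i\le M}\operatorname{dist}(f,V_i),$$
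where the infimum runs over random ***libraries*** of subspaces of dimension at most $m$. The library may depend on $m$, $p$, $R$, and $\varrho$. Our upper bounds use deterministic spaces, so the results also describe the Kolmogorov widths of $\mathcal H$ and its nonlinear widths in the sense of Temlyakov [12].

**Constants.** Throughout,
$$s=\frac1p-\frac12,\qquad\beta=\frac{2-2p}{2-p},\qquad\theta=\frac1{2+\beta},\qquad
\kappa=\frac{3-2p}{p}\Big[e^{p-1}\Big(\frac{pvR^2}{2}\Big)^{p/2}\Big]^{\frac1{3-2p}}.$$

## II. The price of not knowing the anisotropy

### A. A single kernel

**Theorem II.1 (Error of the best fixed space).** *As $m\to\infty$,*
$$d_{m,1}=m^{-s}\exp\big((\kappa+o(1))(\log m)^\theta\big).$$

Appendix B proves the lower bound. The upper bound is part of the next result, which is proved in Appendix C.

**Theorem II.2 (A parameter-free optimal linear method).** *There are index sets $\Lambda_n$ with $|\Lambda_n|\le n$, depending only on $n$ and $\varrho$, such that the following hold for every $p$ and $R$.*

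**(i)** *The orthogonal projection $P_n$ onto $\operatorname{span}\{\psi_\gamma:\gamma\in\Lambda_n\}$ satisfies*
$$\sup_{f\in\mathcal H}\|f-P_nf\|\le n^{-s}\exp\big((\kappa+o(1))(\log n)^\theta\big).$$

**(ii)** *Draw $y^1,\dots,y^m$ independently from $\varrho$ and let $n=\lfloor m/\log^3m\rfloor$. Let $\hat f$ be the least-squares fit to the values $f(y^i)$ in this span if the empirical Gram matrix is at least $I/2$, and let $\hat f=0$ otherwise. Then*
$$\mathbb E\sup_{f\in\mathcal H}\|f-\hat f\|\le m^{-s}\exp\big((\kappa+o(1))(\log m)^\theta\big).$$

The estimator in (ii) is ridgeless regression with the kernel $\sum_{\gamma\in\Lambda_n}\psi_\gamma(x)\psi_\gamma(y)$. For the uniform measure, $p=1/2$, and $R=1$, the optimal error is $m^{-3/2}\exp((2.28\ldots+o(1))(\log m)^{3/8})$.

The guarantee for compressed sensing is stated for each $b$ separately. For Jacobi measures, one algorithm has expected worst-case error at most $C(b,p,\varrho)(m/\log^5m)^{-s}$ on $\mathcal H(b)$, for every nonincreasing $b\in\ell^p$ [4, Theorem 4.3]. The following corollary, proved in Appendix D, excludes such a guarantee for kernel methods even when the constant may depend on the target.

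**Corollary II.3 (One hard target).** *Let $V_m$ be random subspaces of dimension at most $m$, and let $\epsilon_m\to0$. There is a single $f\in\mathcal H$ such that, for infinitely many $m$,*
$$\mathbb E\operatorname{dist}(f,V_m)\ge m^{-s}\exp\big(\epsilon_m(\log m)^\theta\big).$$

*Remark II.4.* Theorem II.2 holds for Hilbert-valued functions by the same proof, with norms in place of absolute values. A linear algorithm for such functions gives a scalar one by restriction to a single output direction. The lower bound for linear algorithms therefore persists in operator learning.

### B. Selecting among many kernels

**Theorem II.5 (Libraries of kernels).** *Put*
$$K=\Big(\frac{\log m}{(\log m)^\theta+\log M}\Big)^{\frac1{1+\beta}}.$$
*There are $c,C>0$, depending only on $p,R,\varrho$, such that for all large $m$ and all $M\ge1$ with $K\ge C\log\log m$,*
$$m^{-s}e^{cK}\le d_{m,M}\le m^{-s}e^{CK}.$$

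Appendix E contains the proof. Since $d_{m,M}$ decreases in $M$, a sequence $M=M(m)$ satisfies $d_{m,M}\le m^{-s}(\log m)^{O(1)}$ if and only if
$$\log M\gtrsim\frac{\log m}{(\log\log m)^{(4-3p)/(2-p)}}.$$
In particular, for any $\delta>0$, even an oracle choice among $\exp((\log m)^{1-\delta})$ kernels misses the rate $m^{-s}$ by more than every power of $\log m$.

### C. Noisy observations

Let $Y_i=f(y^i)+\sigma\zeta_i$, where $\sigma>0$ is fixed and the $y^i\sim\varrho$ and $\zeta_i\sim N(0,1)$ are all independent. An estimator is ***linear*** if $\hat f=\sum_iY_ig_i$ for functions $g_i\in L^2(\varrho)$ that may depend on the inputs but not on the labels.

**Theorem II.6 (Linear minimax risk).** *As $m\to\infty$,*
$$\inf_{\hat f\ \mathrm{linear}}\ \sup_{f\in\mathcal H}\mathbb E\|\hat f-f\|^2
=m^{-1+p/2}\exp\Big(\big(p(p/2)^\theta\kappa+o(1)\big)(\log m)^\theta\Big).$$
*A nonlinear estimator has risk $O((\log m/m)^{1-p/2})$ uniformly on $\mathcal H$.*

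This is established in Appendix F.

## III. Conclusions

We have determined the loss that unknown anisotropy imposes on a fixed kernel, with and without noise, including the constant in its exponent. The loss comes from interactions among about $(\log m)^\theta$ variables whose indices lie at widely separated scales. A target can concentrate on a few combinations of scales, whereas a fixed space has to provide for all of them.

The results are asymptotic, and Theorem II.5 leaves the constant in its exponent open. Our lower bounds do not cover kernels fitted to the labels over a continuous family, except when that family is replaced by a finite list.

## Appendix

Constants $c,C>0$ may depend on $p,R,\varrho$, and on a small parameter $\varepsilon$ once it is fixed. The constants in $O(\varepsilon k)$ do not depend on $\varepsilon$. The letter $L$ denotes the logarithm of the dimension under discussion, and is large. We use
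$$p(1+2s)=2,\qquad2s\beta=\tfrac2p-2,\qquad\tfrac1{2s}=1-\beta,$$
and, for integers $i\ge1$ and $x,y>0$,
$$i!\le i^i\le e^{i-1}i!,\qquad(xi^{-y})^i\le\exp(yx^{1/y}/e).\tag{1}$$
For $B>0$ let $k_B=e^{-1}(e^2BL)^\theta$, and let $B_0=(pvR^2/2)^{1/(2s)}$. Then
$$e^2BL=(ek_B)^{2+\beta},\qquad s(2+\beta)k_{B_0}=\kappa L^\theta.\tag{2}$$

### A. Coefficient estimates

Given $J$, we split a multi-index as $\gamma=(\mu,\nu)$, with $\mu$ supported in $j\le J$ and $\nu$ in $j>J$. The size of the support of $\nu$ is $\|\nu\|_0$.

**Lemma A.1.** *Let $0<\varepsilon<1/2$. There are $J_0,C$, $c\le1$, and $\rho>1$ with the following property. Let $J\ge J_0$, let $b$ be nonincreasing with $\|b\|_p\le R$, and let $r\ge0$ satisfy $\sum_{j>J}r_jb_j\le1$. Then for all $f\in\mathcal H(b)$ and all $\mu$,*
$$\sum_\nu\Big(\frac{1-\varepsilon}v\Big)^{|\nu|}c^{|\nu|-\|\nu\|_0}\,r^{2\nu}f_{\mu\nu}^2\le C^J\rho^{-2|\mu|}.\tag{3}$$

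*Proof.* Put $\eta=\varepsilon/8$. First let $F$ be a function of one variable, holomorphic near $E(r)$ with $r\ge4$, and let $F_i=\int F\psi_i\,d\varrho_1$. For $y\in[-1,1]$, the disc $|z-y|\le r$ lies in $E(r)$. Set
$$N(y)^2=\sum_{i\ge1}r^{2i}|F^{(i)}(y)/i!|^2.$$
Expand $F$ at $y$. The power $(\cdot-y)^j$ is bounded by $2^j$ and is orthogonal to $\psi_i$ for $j<i$, while $\langle\cdot-y,\psi_1\rangle=\sqrt v$. Hence
$$r|F_1|\le(\sqrt v+8/r)N(y),\qquad r^i|F_i|\le2^{i+1}N(y)\quad(i\ge2).$$
Let $\omega_0=1$, $\omega_1=(1-2\eta)/v$, and $\omega_i=\eta16^{-i}$ for $i\ge2$. For $r\ge r_0(\eta,v)$ we obtain $\sum_{i\ge1}\omega_ir^{2i}|F_i|^2\le N(y)^2$. If $Y\sim\varrho_1$ and $Z$ is independent and uniform on the unit circle, Parseval's identity gives
$$\sum_{i\ge0}\omega_ir^{2i}|F_i|^2\le\mathbb E\big(|F(Y)|^2+N(Y)^2\big)=\mathbb E|F(Y+rZ)|^2.\tag{4}$$
For the first $J$ variables we use Bernstein's approximation theorem instead. It gives $|F_i|\le C\rho^{-i}\sup_{E(\eta/R)}|F|$ for some $\rho>1$.

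Fix $d>J$ and freeze the variables beyond $d$ at real values. Use the radius $\eta/R$ for $j\le J$ and $r_j'=r_0+(1-3\eta)r_j$ for $J<j\le d$. We have $\|b\|_1\le R$ and
$$\sum_{j>J}b_j\le b_J^{1-p}R^p\le RJ^{1-1/p}.\tag{5}$$
For $J\ge J_0$ the $b$-weighted sum of these radii is therefore at most $1-\eta$. So $f$ is holomorphic near the corresponding polyellipse and bounded there by one.

Apply Bernstein's bound successively to the first $J$ variables and (4) to the others. Then integrate the frozen variables using Jensen's inequality and let $d\to\infty$. This proves (3), because for a suitable $c$ and all $i\ge1$,
$$\omega_i(r'_j)^{2i}\ge((1-\varepsilon)/v)^ic^{i-1}r_j^{2i}.\qquad\blacksquare$$

If $b_j=0$, letting $r_j\to\infty$ in (3) shows that the coefficients involving that variable vanish. We disregard such variables when choosing radii. Taking $r_j=\nu_j/(|\nu|b_j)$ and using (1) gives the familiar bound
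$$|f_{\mu\nu}|\le C^J\rho^{-|\mu|}\frac{|\nu|!}{\nu!}(C_1b)^\nu,\tag{6}$$
where $C_1$ does not depend on $J$. By (5), the multinomial theorem, and $\|\psi_\nu\|_\infty\le2^{a|\nu|}$, we may enlarge $J_0$ so that
$$\sum_\mu\sum_{|\nu|=k}|f_{\mu\nu}|\,\|\psi_{\mu\nu}\|_\infty\le C^Je^{-k}.\tag{7}$$
In particular, the expansion of $f$ converges uniformly to $f$ on the support of $\varrho$.

The next lemma quantifies an argument of Cohen, DeVore, and Schwab [1].

**Lemma A.2.** *Let $x\ge0$ satisfy $\sum_jx_j\le1/8$ and $\sum_jx_j^q\le D$. Uniformly for $q$ in compact subsets of $(0,1)$,*
$$\sum_\nu\Big(\frac{|\nu|!}{\nu!}x^\nu\Big)^q\le2\exp\big(CD^{1/(1-q)}\big).$$

*Proof.* Discard zero entries and put $\tilde x_j=2x_j+x_j^q/(4D)$. Then $\sum_j\tilde x_j\le1/2$, so $\sum_\nu\frac{|\nu|!}{\nu!}\tilde x^\nu\le2$. By Hölder's inequality, the sum in question is at most
$$2\prod_j\big(1-(x_j/\tilde x_j)^{q/(1-q)}\big)^{-(1-q)}.$$
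Now use $x_j/\tilde x_j\le\min(1/2,\,4Dx_j^{1-q})$. ∎

For a tuple $\mathbf j=(j_1,\dots,j_k)$ of distinct indices, write $\psi_{\mathbf j}(y)=\prod_i\psi_1(y_{j_i})$.

**Lemma A.3.** *Let $I_1,\dots,I_k$ be disjoint finite sets and $f=\sum_{\mathbf j\in I_1\times\dots\times I_k}f_{\mathbf j}\psi_{\mathbf j}$. Then $f\in\mathcal H(b)$ provided that*
$$|f_{\mathbf j}|\le\Big(\frac{k\sqrt v}{1+2\|b\|_1}\Big)^k\prod_ib_{j_i}\quad\text{for all }\mathbf j.$$

*Proof.* On $\mathcal R(b)$ we have $\sum_jb_j|z_j-\bar y|\le1+2\|b\|_1$. Apply the arithmetic-geometric mean inequality to the $k$ sums $\sum_{j\in I_i}b_j|z_j-\bar y|$. ∎

### B. Proof of the lower bound in Theorem II.1

The bound follows from the next proposition with $N=2m$, after averaging over the random space.

**Proposition B.1.** *Let $L=\log N$. There are a set $\mathcal J$ of $N$ indices and a random polynomial $f\in\mathcal H$ with centered, uncorrelated coefficients such that*
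$$\mathbb Ef_{\mathbf j}^2\ge N^{-2/p}e^{(2\kappa-o(1))L^\theta}\qquad(\mathbf j\in\mathcal J),$$
*and, uniformly over subspaces $V$ of dimension at most $N/2$,*
$$\mathbb E\operatorname{dist}(f,V)\ge N^{-s}e^{(\kappa-o(1))L^\theta}.$$

*Proof.* Fix a small $\varepsilon>0$ and put
$$k=\lfloor k_{B_0}\rfloor,\qquad T=\frac{N\,k!^2}{((1-\varepsilon)L)^k},\qquad W=(B_0k^{-\beta})^{2sk}\,T^{-2s}.$$
Then $\log T=L+O(k\log L)$. By Stirling's formula and (2),
$$W=N^{-2s}\Big(\frac{e^2B_0L}{k^{2+\beta}}\Big)^{2sk}e^{O(\varepsilon k)}=N^{-2s}e^{2\kappa L^\theta+O(\varepsilon k)}.\tag{8}$$

**The index set.** We claim that at least $N$ integer tuples satisfy
$$j_1\ge L,\qquad j_{i+1}>Lj_i,\qquad T/4\le j_1\cdots j_k\le T.\tag{9}$$
Consider the real tuples with $x_1\ge3L$, $x_{i+1}\ge3Lx_i$, and $T/e\le\prod_ix_i\le T$. Their integer parts satisfy (9), so it suffices to bound the volume of this region from below.

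In the coordinates $\log x_i-i\log(3L)$, the region consists of the nonnegative nondecreasing tuples with sum in $[D-1,D]$, where
$$D=\log T-\tbinom{k+1}2\log(3L)=(1+o(1))L.$$
Here we used $\theta<1/2$. The Jacobian is at least $T/e$, so the volume is at least
$$\frac Te\cdot\frac{D^k-(D-1)^k}{k!^2}\ge\frac N{eD}\Big(\frac D{(1-\varepsilon)L}\Big)^k\ge N.$$
Let $\mathcal J$ consist of $N$ of the tuples (9).

**The random function.** Draw $\xi$ uniformly from
$$\Delta=\Big\{\log L\le\xi_1<\dots<\xi_k,\ \sum_i\xi_i\le(1+\varepsilon)L\Big\},$$
whose volume is at most $((1+\varepsilon)L)^k/k!^2$. Put $N_0=0$, $N_i=e^{\xi_i}$, and $I_i=\mathbb N\cap(N_{i-1},N_i]$. Define $b_j=R(kN_i)^{-1/p}$ on $I_i$ and $b_j=0$ for $j>N_k$. This sequence is nonincreasing, $\|b\|_p\le R$, and $\|b\|_1\le Rk^{1-1/p}=o(1)$. With independent uniform signs, set
$$f=\Big(\frac{k\sqrt v}{1+\varepsilon}\Big)^k\sum_{\mathbf j\in I_1\times\dots\times I_k}\pm\,b_{j_1}\cdots b_{j_k}\,\psi_{\mathbf j}.$$
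Lemma A.3 gives $f\in\mathcal H$.

For $\mathbf j\in\mathcal J$, the cube $\log j_i\le\xi_i\le\log(Lj_i)$ lies in $\Delta$, and on it $j_i\in I_i$ for every $i$. Integrating over this cube gives
$$\mathbb Ef_{\mathbf j}^2\ge\frac{k!^2}{((1+\varepsilon)L)^k}\Big(\frac{vR^2k^{2-2/p}}{(1+\varepsilon)^2}\cdot\frac p2\,(1-L^{-2/p})\Big)^kT^{-2/p}\ge\frac WNe^{-O(\varepsilon k)}.\tag{10}$$
On the other hand, $\sum_{j\le N_i}j^{2s}\le\frac p2(N_i+1)^{2/p}$ and $N_i\ge L$. Every realization therefore satisfies
$$\sum_{\mathbf j\in\mathcal J}f_{\mathbf j}^2\le(4/T)^{2s}\sum_{\mathbf j}f_{\mathbf j}^2\prod_ij_i^{2s}\le We^{O(\varepsilon k)}.\tag{11}$$

**Distance to a subspace.** The variable $Z=\sum_{\mathbf j\in\mathcal J}f_{\mathbf j}^2\operatorname{dist}(\psi_{\mathbf j},V)^2$ depends only on $\xi$. Bessel's inequality gives $\sum_{\mathcal J}\operatorname{dist}(\psi_{\mathbf j},V)^2\ge N/2$. By (10) and (11),
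$$\mathbb E\sqrt Z\ge\frac{\mathbb EZ}{\sup\sqrt Z}\ge\sqrt W\,e^{-O(\varepsilon k)}.$$
Conditionally on $\xi$, the Khintchine–Kahane inequality bounds the mean of $\operatorname{dist}(f,V)$ from below by $\sqrt{Z/2}$. Both assertions now follow from (8) on letting $\varepsilon\to0$ slowly. ∎

### C. Proof of Theorem II.2

**Blocks.** Put $L=\log n$ and
$$g=\lceil\log L\rceil,\qquad u_l=\lceil L^{1/4}\rceil\,2^{g^2l},\qquad J=2u_0,\qquad Q=\lceil L^2\rceil.$$
Then $C^J=e^{o(L^\theta)}$, and $u_1$ exceeds every power of $L$. Partition the integers above $J$ into the blocks $I_l=(2u_{l-1},2u_l]$, $l\ge1$. For $j\in I_l$ define
$$w_j=\begin{cases}j-u_{l-1},&j\le u_l,\\ u_l/g,&j>u_l.\end{cases}$$
For a multi-index $\nu$, let $\nu^{(l)}$ be its restriction to $I_l$, and write
$$k=|\nu|,\qquad k_l=|\nu^{(l)}|,\qquad\mathbf k!=\prod_lk_l!,\qquad\chi=\sum_l(k_l-1)_+.$$
Note that $|\nu|-\|\nu\|_0\le\chi$ and $\mathbf k!\le k^\chi$.

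**The set $\Lambda_n$.** Call
$$\big(|\mu|,\ k,\ \chi,\ \lfloor\log w^\nu\rfloor,\ \lfloor\log\nu!\rfloor,\ \lfloor\log\mathbf k!\rfloor\big)$$
the *type* of $(\mu,\nu)$. Let $\Lambda_n$ be the union of those type classes $\mathcal C$ whose six entries are at most $L^3$ and for which $\|\sum_{\gamma\in\mathcal C}\psi_\gamma^2\|_{L^Q}\le n/L^{19}$. There are at most $L^{19}$ such classes, so
$$|\Lambda_n|\le\Big\|\sum_{\gamma\in\Lambda_n}\psi_\gamma^2\Big\|_{L^Q}\le n.\tag{12}$$
This definition involves neither $p$ nor $R$.

**Step 1: one ellipsoid contains $\mathcal H$.** Fix $\varepsilon$, and define $B$ by $B^{2s}=B_0^{2s}(1+\varepsilon)/(1-\varepsilon)^2$. We claim that, for some $c_1\in(0,1]$, the weights
$$\lambda_{\mu\nu}=\rho^{|\mu|/(2s)}\Big(\frac{k^\beta}B\Big)^kc_1^\chi\,\frac{w^\nu\,\nu!^{1-\beta}}{\mathbf k!}$$
satisfy
$$\sum_\gamma\lambda_\gamma^{2s}f_\gamma^2\le C^J\qquad(f\in\mathcal H).\tag{13}$$

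Let $f\in\mathcal H(b)$, with $b$ nonincreasing and $\|b\|_p\le R$. Put
$$\alpha_l=R^{-p}\sum_{u_{l-1}<j\le u_l}b_j^p,\qquad X_l=\sum_{j\in I_l}b_j^2w_j^{2s},$$
so that $\sum_l\alpha_l\le1$. Let $S_i$ be the sum of $b_j^p$ over $u_{l-1}<j\le u_{l-1}+i$. If $j=u_{l-1}+i$ lies in $I_l$ and $j\le u_l$, then $i>u_0$, and monotonicity gives
$$b_j^2w_j^{2s}=b_j^p(ib_j^p)^{2s}\le(1+1/u_0)^{2s}S_{i-1}^{2s}(S_i-S_{i-1}).$$
By comparison with $\int S^{2s}dS$, these terms add up to at most $(1+o(1))\frac p2R^2\alpha_l^{2/p}$. The other $u_l$ indices of the block satisfy $b_j^p\le2R^p\alpha_l/u_l$, and contribute at most $2^{2/p}g^{-2s}R^2\alpha_l^{2/p}$. Hence
$$X_l\le(1+\varepsilon)\tfrac p2R^2\alpha_l^{2/p}.\tag{14}$$

We now choose the radii in (3) at random, in the spirit of Maurey's empirical method. The choices in different blocks are independent. In a block with $X_l>0$, draw an integer $i\ge1$ with probability $(1-\varepsilon)\varepsilon^{i-1}$. Then draw $i$ independent indices from $I_l$, with probabilities $b_j^2w_j^{2s}/X_l$. Let $r_j$ be $\alpha_l/b_j$ times the empirical frequency of $j$. Every outcome satisfies $\sum_jr_jb_j\le1$.

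Suppose $k_l\ge1$. Retain only the outcome in which the counts equal $\nu^{(l)}$. The multinomial formula and (1) give
$$\mathbb E\,r^{2\nu^{(l)}}\ge(1-\varepsilon)\Big(\frac\varepsilon{e^2}\Big)^{k_l-1}\frac{\nu^{(l)}!}{k_l!}\,w^{2s\nu^{(l)}}\Big(\frac{\alpha_l^2}{X_l}\Big)^{k_l}.$$
By (14), $\alpha_l^2/X_l\ge((1+\varepsilon)pR^2/2)^{-1}\alpha_l^{-2s\beta}$. The weighted arithmetic-geometric mean inequality and (1) yield
$$\prod_l\alpha_l^{k_l}\le\prod_l(k_l/k)^{k_l}\le e^\chi\,\mathbf k!/k^k.$$
After taking expectations in (3), the factor multiplying $f_{\mu\nu}^2$ is thus at least
$$B^{-2sk}c^\chi\,\frac{\nu!}{\mathbf k!}\,w^{2s\nu}\Big(\frac{k^k}{\mathbf k!}\Big)^{2s\beta}=\lambda_{0\nu}^{2s},$$
where $c_1=c^{1/(2s)}$. Multiplying by $\rho^{|\mu|}$ and summing over $\mu$ proves (13).

**Step 2: the size of the ellipsoid.** We count its axes by Rankin's method. Put $\tau=k_B/L$ and
$$\Phi=\sum_\mu\sum_{|\nu|\le L^2}\lambda_{\mu\nu}^{-1-\tau}\psi_{\mu\nu}^2.$$
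We claim that
$$\|\Phi\|_{L^Q}\le\exp\big((1+\beta+o(1))k_B\big).\tag{15}$$

The sum over $\mu$ contributes a factor that is uniformly at most $C^J$. Put $\pi_j=w_j^{-1-\tau}$ and $H_l=\sum_{j\in I_l}\pi_j$. Then
$$H_l\le2g^2,\qquad\sum_lH_l\le\frac{1+o(1)}\tau,\qquad\max_{j\in I_l}\pi_j\le\frac{4H_l}{u_{l-1}}.\tag{16}$$
The first bound follows from $\sum_{I_l}1/w_j\le\log(u_l/u_{l-1})+g$. For the second, the weights $j-u_{l-1}$ are distinct integers larger than one and contribute at most $1/\tau$. The other weights contribute $g^{1+\tau}\sum_lu_l^{-\tau}=O(1/(g\tau))$. The third bound holds because all weights in $I_l$ exceed $u_{l-1}$, and $u_{l-1}$ of them are at most $2u_{l-1}$.

For $k\le L^2$ we have $(\mathbf k!/\nu!)^\tau\le k^{\chi\tau}\le2^\chi$ and $\nu!\le k^k$. With $B'=B^{1+\tau}=(1+o(1))B$, the sum over $\nu$ in $\Phi$ is therefore at most
$$\sum_{(k_l):\,k\le L^2}(B'k^{-\beta})^kC^\chi\prod_lG_l(k_l),\qquad
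G_l(i)=\sum_{\substack{|\nu|=i\\ \operatorname{supp}\nu\subset I_l}}\frac{i!}{\nu!}\,\nu!^\beta\,\pi^\nu\psi_\nu^2.\tag{17}$$
Let $\nu$ record the counts of $i$ draws with probabilities $\pi_j/H_l$. By (16), each draw multiplies $\nu!$ by a factor of conditional mean at most $1+4i/u_{l-1}$. Since $\beta<1$, Jensen's inequality gives
$$\|G_l(i)\|_\infty\le(4^aH_l)^i(1+4i/u_{l-1})^{\beta i}.\tag{18}$$
For $l\ge2$ and $i\le L^2$, this is at most $(CH_l)^i$.

We need a sharper bound for $i=1$. If $S$ is a sum of independent variables with values in $[0,h]$, expanding the power one factor at a time shows that $\|S\|_{L^Q}\le\mathbb ES+Qh$. For $l\ge2$, it follows that
$$\|G_l(1)\|_{L^Q}\le H_l(1+CQ/u_1)=(1+o(1))H_l.$$

Put $k'=k-k_1$. Since $k^{-\beta k}\le k_1^{-\beta k_1}(k')^{-\beta k'}$, we may separate the first block in (17). By (18), its factor is at most
$$1+\sum_{1\le i\le L^2}\big(Cg^2(1/i+4/u_0)^\beta\big)^i=e^{o(L^\theta)}.$$
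Here the terms with $i\ge u_0$ are below one, and the others are at most $\exp(O(g^{2/\beta}))$ by (1).

For the remaining blocks, use the triangle inequality in $L^Q$ and independence. Their contribution of degree $k'\ge1$ is at most $(B'(k')^{-\beta})^{k'}$ times the coefficient of $x^{k'}$ in
$$\prod_{l\ge2}\Big(1+(1+o(1))H_lx+\sum_{i\ge2}(CH_lx)^i\Big).$$
For $0<x\le g^{-3}$, (16) bounds this product by $\exp((1+o(1))x/\tau)$. Evaluating at $x=\min(k'\tau,g^{-3})$ bounds the coefficient by
$$\Big(\frac{e+o(1)}{k'\tau}\Big)^{k'}+(3g^3)^{k'}.$$
By (1), the sum over $k'\le L^2$ is at most
$$e^{o(L^\theta)}\exp\Big(\frac{1+\beta}e\Big(\frac{eB}\tau\Big)^{1/(1+\beta)}\Big).$$
Since $eB/\tau=(ek_B)^{1+\beta}$ by (2), this proves (15).

**Step 3: part (i).** Put $T=n\exp(-(2+\beta+\varepsilon)k_B)$. As $T^\tau\le e^{k_B}$, (15) gives
$$(e^3T)^{1+\tau}\|\Phi\|_{L^Q}\le n/L^{19}.\tag{19}$$
Suppose that $\lambda_{\mu\nu}\le T$ and $|\nu|\le L^2$. Then all entries of the type of $(\mu,\nu)$ are $O(L^2\log L)$. Every index of the same type has weight at most $e^3T$, so (19) shows that the whole class belongs to $\Lambda_n$. By (13) and (7),
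$$\|f-P_nf\|\le C^J\big(T^{-s}+e^{-L^2}\big).\tag{20}$$
The set $\Lambda_n$ does not depend on $\varepsilon$, and $B\to B_0$ as $\varepsilon\to0$. Part (i) follows from (2).

**Step 4: part (ii).** We follow the least-squares analysis of [13], with the conditioning rule of [14]. We use the following concentration inequality [15], [16]. Let $X^1,\dots,X^m$, $m\ge3$, be independent copies of a vector $X\in\ell^2$ with $|X|^2\le N$ and $\|\mathbb EXX^\top\|\le1$. Then, with an absolute constant $c$,
$$\mathbb P\Big(\Big\|\frac1m\sum_iX^i(X^i)^\top-\mathbb EXX^\top\Big\|>\frac14\Big)\le4m^2e^{-cm/N}.$$

Consider the vectors
$$\Psi=(\psi_\gamma)_{\gamma\in\Lambda_n},\qquad\Xi=\big((T/\lambda_\gamma)^s\psi_\gamma\big)_{\gamma\notin\Lambda_n,\ |\nu|\le L^2}.$$
All weights in $\Xi$ exceed $T$, by Step 3. Thus $\mathbb E\Xi\Xi^\top\preceq I$, and $|\Xi|^2\le T^{1+\tau}\Phi$ because $2s>1+\tau$. By (12) and (19), both $|\Psi|^2$ and $|\Xi|^2$ have $L^Q$ norm at most $n$.

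Let $\Omega$ be the set where both are at most $en$. Markov's inequality gives $\varrho(\Omega^c)\le2e^{-Q}$, and Cauchy–Schwarz gives $\|\mathbb E\Psi\Psi^\top1_{\Omega^c}\|\le2ne^{-Q/2}\le1/4$. Apply the concentration inequality to $\Psi1_\Omega$ and $\Xi1_\Omega$. Outside an event of probability $e^{-cL^2}$, all samples lie in $\Omega$, the empirical Gram matrix of $\Psi$ is at least $I/2$, and that of $\Xi$ is at most $2I$.

Let $\|\cdot\|_m$ denote the empirical $L^2$ norm. On the good event, (13) and (7) give, simultaneously for all $f\in\mathcal H$,
$$\|\hat f-P_nf\|\le\sqrt2\,\|\hat f-P_nf\|_m\le\sqrt2\,\|f-P_nf\|_m\le C^J\big(T^{-s}+e^{-L^2}\big).$$
In every case $\|f-\hat f\|\le1+\sqrt2$. Combining these bounds with (20) proves (ii), since $m/n=e^{o(L^\theta)}$. ∎

### D. Proof of Corollary II.3

The map $|f|_m=\mathbb E\operatorname{dist}(f,V_m)$ is a seminorm bounded by $\|f\|_\infty$. Put $\Delta_m=m^{-s}\exp(\epsilon_m(\log m)^\theta)$. Having chosen $m_1<\dots<m_{i-1}$, set
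$$t_i=2^{-i}\min(1,\Delta_{m_1},\dots,\Delta_{m_{i-1}}).$$
Apply Proposition B.1 with the radius $R_i=2^{-i/p}R/2$, for which $\kappa$ is still positive. It provides $m_i>m_{i-1}$, a nonincreasing $b^{(i)}$ with $\|b^{(i)}\|_p\le R_i$, and a polynomial $F_i\in\mathcal H(b^{(i)})$ with $t_i|F_i|_{m_i}\ge2\Delta_{m_i}$. By the triangle inequality, we can choose the sign of $F_i$ so that $|\sum_{j\le i}t_jF_j|_{m_i}\ge2\Delta_{m_i}$.

The sequence $b=2\sup_ib^{(i)}$ is nonincreasing and satisfies $\|b\|_p\le R$. The series $f=\sum_it_iF_i$ converges uniformly on $\mathcal R(b/2)$, so $f\in\mathcal H(b)$. The terms after the $i$th have total uniform norm at most $\Delta_{m_i}$. Hence $|f|_{m_i}\ge\Delta_{m_i}$ for every $i$. ∎

### E. Proof of Theorem II.5

Here $L=\log m$. Note that $K\le L^\theta$, and that $K\asymp L^\theta$ if $\log M\le L^\theta$.

**Upper bound.** By Theorem II.2 we may assume that $\log M\ge L^\theta$. Put $t=\lfloor\log_4M\rfloor$ and $\tau=K/L$, so that $1/(t\tau)\asymp K^\beta$. Partition the positive integers into the groups
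$$\Gamma_i=\{l:(i-1)/t<2^{-\tau l}\le i/t\},\qquad1\le i\le t.$$
Summing a geometric progression gives $\sum_{l\in\Gamma_i}2^{-\tau l}\le1+2/(t\tau)\le CK^\beta$.

For a nonincreasing $b$ with $\|b\|_p\le R$, put
$$\alpha_l=R^{-p}\sum_{2^{l-1}<j\le2^l}b_j^p,\qquad n_i=1+\Big\lfloor t\sum_{l\in\Gamma_i}\alpha_l\Big\rfloor.$$
The $n_i$ are positive integers with sum at most $2t$. There are thus at most $\binom{2t}t\le M$ possible vectors $(n_i)$, and we build one space for each.

For $2^l<j\le2^{l+1}$ with $l\in\Gamma_i$, set $h_j=C_2n_i/(tj)$. Monotonicity gives $b_j^p\le4R^p\alpha_l/j\le4R^ph_j/C_2$. For a large constant $C_2$, we obtain
$$C_1^2\sum_{j>2}b_j^2h_j^{-2s}=C_1^2\sum_{j>2}b_j^p(b_j^p/h_j)^{2s}\le\tfrac12.$$
Since $h_j\le2C_2/j$ and $2s>1$, we can fix a constant $J\ge\max(2,J_0)$ with $\sum_{j>J}h_j^{2s}\le1/8$. Define
$$\lambda_{\mu\nu}^{2s}=\rho^{|\mu|}\frac{\nu!}{|\nu|!}h^{-2s\nu}.$$
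Then (6) and the multinomial theorem give $\sum_\gamma\lambda_\gamma^{2s}f_\gamma^2\le C$ on $\mathcal H(b)$. Moreover,
$$\sum_{j>J}h_j^{1+\tau}\le C\sum_i\frac{n_i}t\sum_{l\in\Gamma_i}2^{-\tau l}\le CK^\beta.$$

Apply Lemma A.2 with $x_j=h_j^{2s}$ and $q=(1+\tau)(1-\beta)$. Since $1/(1-q)=1/\beta+O(\tau)$ and $\tau\log K=o(1)$, it gives $\sum_\gamma\lambda_\gamma^{-1-\tau}\le e^{C'K}$. For $T=me^{-(C'+1)K}$, at most $T^{1+\tau}e^{C'K}\le m$ indices satisfy $\lambda_\gamma\le T$. Their span approximates every $f\in\mathcal H(b)$ within $CT^{-s}\le m^{-s}e^{CK}$.

**Lower bound: patterns.** Let $C_3\ge1$ be a large constant, and then let $c_3$ be a small one. Put
$$k=\lfloor c_3K\rfloor,\qquad D=\lceil C_3k^\beta\rceil,\qquad t=\Big\lfloor\frac L{4k^2D}\Big\rfloor,\qquad S=tD.$$
For small enough $c_3$ we have $t\ge1$, because $K^{2+\beta}\le L$, and
$$kt\ge\frac L{16C_3k^{1+\beta}}\ge L^\theta+\log M.\tag{21}$$
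Let $\ell$ be the least integer with $S^k2^{\ell-k-1}\ge e^{4k}m$. Then $2^\ell=m^{1+o(1)}$, and so $L\le\ell\le2L$.

The *scale* $l$ consists of the indices in $(2^{l-1},2^l]$. Divide the scales $1,\dots,kS$ into $k$ consecutive groups of size $S$, and each group into $t$ cells of size $D$. A *pattern* is a choice of one scale $l_i$ from each group. We complete it by $l_0=\ell-\sum_{i\ge1}l_i$. Since $\sum_{i\ge1}l_i\le k^2S\le L/4$, the scale $l_0$ lies in $(kS,2L]$.

Each pattern determines $2^{\ell-k-1}$ basis functions $\psi_{(j_0,\dots,j_k)}$, with $j_i$ in scale $l_i$. Different patterns determine disjoint families.

In each cell, activate one scale uniformly and independently at random. A pattern is active if $l_1,\dots,l_k$ are all active. The $t^k$ active patterns determine $N=t^k2^{\ell-k-1}$ basis functions. Let $F$ be their sum with independent uniform signs.

**Lower bound: $F$ is far from every space in a library.** Fix $V$ with $\dim V\le m$. For each pattern, let $\varphi\in[0,1]$ be the average of $\|P_V\psi\|^2$ over its basis functions. Let $\bar\varphi$ be the average of $\varphi$ over the active patterns. Bessel's inequality and the choice of $\ell$ give $\mathbb E\bar\varphi\le e^{-4k}$.

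We use Hoeffding's decomposition into independent sums [17]. Index the active patterns by their cells, that is, by $(\mathbb Z/t\mathbb Z)^k$. Within each of the $t^{k-1}$ cosets of the diagonal, the $t$ values of $\varphi$ are independent. Hölder's inequality across the cosets, together with $e^{4k\varphi}\le1+e^{4k}\varphi$, gives
$$\mathbb Ee^{4kt\bar\varphi}\le\exp\big(te^{4k}\,\mathbb E\bar\varphi\big)\le e^t.$$
Hence $\mathbb P(\bar\varphi>1/2)\le e^{-kt}$.

Given the active scales, $\|P_VF\|^2$ has mean $N\bar\varphi$ and variance at most $2N$. By Chebyshev's inequality,
$$\mathbb P\big(\operatorname{dist}(F,V)^2<N/4\big)\le e^{-kt}+32/N.$$
We have $N\ge m^{1-o(1)}$, and $M=m^{o(1)}$ because $K\to\infty$. By (21) and a union bound, every library of $M$ spaces satisfies
$$\mathbb E\min_i\operatorname{dist}(F,V_i)\ge\sqrt N/4.\tag{22}$$

**Lower bound: normalization.** Give each active scale the mass $\alpha_l=1/(2kt)$, each scale in $(kS,2L]$ the mass $\alpha_l=1/(4L)$, and all other scales mass zero. Put
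$$b_j^p=R^p\max\{\alpha_l2^{-l}:2^l\ge j\}.$$
This sequence is nonincreasing and $\|b\|_p\le R$. Every tuple occurring in $F$ satisfies
$$\prod_{i=0}^kb_{j_i}\ge R^{k+1}(2kt)^{-k/p}(4L)^{-1/p}2^{-\ell/p}.$$
Lemma A.3 with $k+1$ sets shows that $\delta F\in\mathcal H$ for $\delta=(ck)^k(kt)^{-k/p}L^{-1/p}2^{-\ell/p}$. The minimality of $\ell$ gives $2^\ell\le C^km(tD)^{-k}$. By (22),
$$d_{m,M}\ge\frac{\delta\sqrt N}4\ge m^{-s}L^{-1/p}\big(c'Dk^{-\beta}\big)^{sk},$$
where $c'$ depends on neither $C_3$ nor $c_3$. Choose $C_3$ so that $(c'C_3)^s\ge e$. The right side is then at least $m^{-s}L^{-1/p}e^k$. This exceeds $m^{-s}e^{cK}$ when $K\ge C\log L$ with $C$ large. ∎

### F. Proof of Theorem II.6

Put $L=\log m$ and $\kappa'=p(p/2)^\theta\kappa$.

**Linear upper bound.** For $\gamma\in\Lambda_n$, estimate $f_\gamma$ by $m^{-1}\sum_iY_i\psi_\gamma(y^i)$. These estimates are unbiased and have variance at most $(1+\sigma^2)/m$. By Theorem II.2, the risk is at most
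$$n^{-2s}e^{(2\kappa+o(1))(\log n)^\theta}+(1+\sigma^2)n/m.$$
The choice $n=\lfloor m^{p/2}e^{\kappa'L^\theta}\rfloor$ gives the stated bound.

**Linear lower bound.** Fix $\varepsilon>0$ and use the prior of Proposition B.1 with $N=\lfloor m^{p/2}e^{(\kappa'-\varepsilon)L^\theta}\rfloor$. For large $m$, we have $\mathbb Ef_{\mathbf j}^2\ge1/m$ on $\mathcal J$. Write $g_{i\mathbf j}=\langle g_i,\psi_{\mathbf j}\rangle$. The coefficients of $f$ and the noise variables are uncorrelated. Given the inputs, the average risk is therefore at least
$$\sum_{\mathbf j\in\mathcal J}\Big[\frac1m\Big(1-\sum_i\psi_{\mathbf j}(y^i)g_{i\mathbf j}\Big)^2+\sigma^2\sum_ig_{i\mathbf j}^2\Big]
\ge\sum_{\mathbf j\in\mathcal J}\frac1{m+\sigma^{-2}\sum_i\psi_{\mathbf j}(y^i)^2},$$
by Cauchy–Schwarz. By Jensen's inequality, the expectation of the right side is at least $N/(m(1+\sigma^{-2}))$. Now let $\varepsilon\to0$.

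**A nonlinear estimator.** Use (6) with a large fixed $J$, together with (5) and Lemma A.2 for $q=p$. They give $\sum_\gamma|f_\gamma|^p\le C$ uniformly on $\mathcal H$.

Estimate each $f_\gamma$, $\gamma\in\Lambda_m$, by the median of $\lceil C\log m\rceil$ group means of $Y_i\psi_\gamma(y^i)$. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-1/m$ all errors are at most $h=C\sqrt{(1+\sigma^2)\log m/m}$. Discard the estimates of modulus at most $2h$, and clip the resulting function to $[-1,1]$. On the good event, each coefficient error before clipping is at most $\min(|f_\gamma|,3h)$. The risk is thus at most
$$(3h)^{2-p}\sum_\gamma|f_\gamma|^p+\|f-P_mf\|^2+\frac4m=O\Big(\Big(\frac{\log m}m\Big)^{1-p/2}\Big),$$
where we used Theorem II.2 and $2s>1$. ∎
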